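\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{A Convexity Proof of Differential Privacy\\
for the Matrix-Variate Gaussian Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Matrix-Variate Gaussian (MVG) mechanism of Chanyaswad, Dytso, Poor and
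Mittal perturbs a matrix-valued query with noise that is correlated along rows
and along columns. Its privacy theorem was first proved with trace inequalities
and chi-square concentration. Shorter derivations use the distribution of the
privacy loss, or the R\'enyi divergence between two Gaussians. We prove the
theorem, with its original constants and for all privacy parameters, without
any of these tools. We slide the mean of the output along the line through two
neighboring query answers. The probability of any fixed event, multiplied by
$e^{x^{2}/2}$, is then a convex function of the position $x$, so on an interval
it is largest at an endpoint. One endpoint gives $\delta$ and the other gives
$e^{\epsilon}$. The same proof yields the companion theorem for positive
semi-definite queries, and shows that it holds for every bounded square query.
\end{abstract}

\section{Introduction}

Adding Gaussian noise is one of the standard ways to achieve differential
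privacy \cite{DMNS,DKMMN,DR}. For queries whose answer is a matrix, such as a
covariance or kernel matrix, Chanyaswad et al.\ \cite{CDPM,CDPMconf} proposed
the \emph{MVG mechanism}, whose noise has a row covariance $\bSig$ and a column
covariance $\bPsi$. Their main theorem \cite[Theorem 2]{CDPM} says that the
mechanism is $(\epsilon,\delta)$-differentially private once
$\|\bSig^{-1}\|_{F}\|\bPsi^{-1}\|_{F}$ is below an explicit threshold.

The proofs of this theorem that we know all study the \emph{likelihood ratio}
between the outputs on two neighboring datasets. They first estimate its tail
or compute one of its moments. A second argument then converts that information
into a statement about an arbitrary event.

In this work, we fix the event from the start and let the \emph{mean} vary. Two
neighboring answers determine a line. We parametrize it at speed at most one,
as measured by the noise, so that the answers sit at positions $t$ and $t+\mu$.
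If $P(x)$ is the probability of the event when the mean is at position $x$, the
form of the density shows that $e^{x^{2}/2}P(x)$ is convex. Comparing the
positions $0\le t\le t+\mu$ and using $P(0)\le1$, we get
\[
e^{t^{2}/2}P(t)\le\max\bigl\{1,\;e^{(t+\mu)^{2}/2}P(t+\mu)\bigr\}.
\]
After division by $e^{t^{2}/2}$, this is the privacy guarantee.

Our contributions are the following.
\begin{itemize}
\item We give a self-contained proof of the MVG privacy theorem. It forms no
likelihood ratio, uses no tail bound, evaluates no integral and factorizes no
matrix.
\item We obtain the theorem for positive semi-definite queries
\cite[Theorem 3]{CDPM} from the same proof, without its structural hypothesis.
\item We compare the proof step by step with the shortest alternatives, and
isolate the one property of the noise that it uses.
\end{itemize}
What we offer is a simpler proof and not a better noise calibration. The
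optimal calibration is already known \cite{BW,IMGM}.

\section{Prior Works}\label{sec:prior}

Earlier routes to the theorem are of two types, based on the privacy loss and
on the R\'enyi divergence. We review both, and then the sources of the
convexity property that we use.

\subsection{Privacy Loss Analyses}

\subsubsection{The Original Analysis}

Chanyaswad et al.\ \cite{CDPM} expand the privacy loss, i.e.\ the
log-likelihood ratio, into four traces. They bound these separately, using von
Neumann's trace inequality, two further singular value inequalities, and the
Laurent--Massart bound on the norm of a Gaussian matrix.

\subsubsection{Reduction to a Scalar Gaussian}

It is more efficient to note that the privacy loss is itself a normal random
variable. This is the textbook argument for i.i.d.\ noise
\cite[Appendix A]{DR}. Hall et al.\ \cite[Section 2.1]{HRW} carry it out for an
arbitrary covariance and $\epsilon\le1$, measuring sensitivity in the
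Mahalanobis distance, as we also do. Nikolov et al.\ \cite{NTZ} reduce
correlated noise to i.i.d.\ noise by post-processing.

Balle and Wang \cite{BW} give a necessary and sufficient condition for i.i.d.\
noise in terms of the normal distribution function. Yang et al.\ \cite{IMGM}
and Du et al.\ \cite{DPF} extend it to matrix-variate noise. These two works
are the closest to ours in subject, and their conditions require much less
noise than that of \cite{CDPM}.

\subsection{R\'enyi Divergence Analyses}

Bun and Steinke \cite{BS} and Mironov \cite{Mir} compute the R\'enyi divergence
between two Gaussians and convert it into an $(\epsilon,\delta)$ guarantee.
Mironov's conversion \cite[Proposition 3]{Mir} is the closest to ours in
method. In particular, it already gives the guarantee with a maximum in place
of a sum. Section \ref{subsec:compare} describes the relation precisely.

\subsection{Semi-Log-Convexity}

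It is classical that the logarithm of a Gaussian-smoothed non-negative function
becomes convex after adding a quadratic; this is a form of the log-convexity of
Laplace transforms. The property is central to the work of Eldan and Lee
\cite{EL} and Lehec \cite{Leh} on the Ornstein--Uhlenbeck semigroup. In
differential privacy, Zou \cite[Section 2.4]{Zou} uses a related idea for pure
private query release: when the second derivative of a log-probability is
bounded below, a steep slope forces a large value some distance away. The
convexity is thus not new. Our observation is that, applied at three suitable
points, it gives the MVG theorem directly.

\section{Background}

\subsection{Matrix-Valued Query}

A query $f$ maps each dataset $\bX$ to a matrix $f(\bX)\in\R^{m\times n}$. Two
datasets are \emph{neighbors}, written $d(\bX_{1},\bX_{2})=1$, when they differ
in one record.

\subsection{$(\epsilon,\delta)$-Differential Privacy}

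\begin{defn}[\cite{DKMMN}]
A randomized mechanism $\mathcal{A}$ with values in $\R^{m\times n}$ is
$(\epsilon,\delta)$-differentially private if
\[
\Pr[\mathcal{A}(\bX_{1})\in\bS]\le
e^{\epsilon}\Pr[\mathcal{A}(\bX_{2})\in\bS]+\delta
\]
whenever $d(\bX_{1},\bX_{2})=1$ and $\bS\subseteq\R^{m\times n}$ is measurable.
\end{defn}

\subsection{Matrix-Variate Gaussian Distribution}

\begin{defn}\label{def:mvg}
Let $\bSig\in\R^{m\times m}$ and $\bPsi\in\R^{n\times n}$ be symmetric and
positive definite. The distribution
$\mathcal{MVG}_{m,n}(\mathbf{0},\bSig,\bPsi)$ on $\R^{m\times n}$ has density
$c\,e^{-Q(\bA)/2}$, where $c>0$ is a normalizing constant and $Q$ is the
quadratic form
\[
Q(\bA)=\tr[\bPsi^{-1}\bA^{T}\bSig^{-1}\bA].
\]
\end{defn}

\subsection{Relevant Elementary Facts}

The Frobenius norm $\|\bA\|_{F}$ equals $\|\bsig(\bA)\|_{2}$, where
$\bsig(\bA)$ is the vector of singular values of $\bA$. The Cauchy--Schwarz
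inequality gives
\begin{equation}
\tr[\bA\bB]\le\|\bA\|_{F}\|\bB\|_{F}
\qquad\text{and}\qquad
\|\bA\bB\|_{F}\le\|\bA\|_{F}\|\bB\|_{F}
\label{eq:cs}
\end{equation}
whenever the left sides are defined. The exponential of a convex function is
convex, an integral of convex functions is convex, and a convex function on a
closed interval is at most the larger of its two endpoint values. We need
nothing else.

\section{MVG Mechanism: Differential Privacy via Convexity}

\subsection{Definitions}

\begin{defn}[Sensitivity]
The $L_{2}$-sensitivity of $f$ is
$s_{2}(f)=\sup_{d(\bX_{1},\bX_{2})=1}\|f(\bX_{1})-f(\bX_{2})\|_{F}$.
\end{defn}

\begin{defn}[MVG mechanism \cite{CDPM}]
On input $\bX$, the MVG mechanism outputs $f(\bX)+\cZ$, where
$\cZ\sim\mathcal{MVG}_{m,n}(\mathbf{0},\bSig,\bPsi)$.
\end{defn}

Table \ref{tab:notation} lists the remaining notation of \cite{CDPM}.
Throughout, $\epsilon\ge0$, $0<\delta\le1$ and $0<\gamma<\infty$, so that the
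threshold in Theorem \ref{thm:general} is defined.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|}
\hline
$r$ & $\min\{m,n\}$\\ \hline
$H_{r}$ & $\sum_{i=1}^{r}1/i$\\ \hline
$H_{r,1/2}$ & $\sum_{i=1}^{r}1/\sqrt{i}$\\ \hline
$\gamma$ & $\sup_{\bX}\|f(\bX)\|_{F}$\\ \hline
$\zeta(\delta)$ & $2\sqrt{mn\ln(1/\delta)}+2\ln(1/\delta)+mn$\\ \hline
\end{tabular}
\caption{Quantities in the privacy conditions.\label{tab:notation}}
\end{table}

\subsection{Privacy Analysis for a General Query}

\begin{thm}[{\cite[Theorem 2]{CDPM}}]\label{thm:general}
Let $\alpha=(H_{r}+H_{r,1/2})\gamma^{2}+2H_{r}\gamma s_{2}(f)$ and
$\beta=2(mn)^{1/4}\zeta(\delta)H_{r}s_{2}(f)$. If
\begin{equation}
\|\bsig(\bSig^{-1})\|_{2}\,\|\bsig(\bPsi^{-1})\|_{2}
\le\frac{\bigl(-\beta+\sqrt{\beta^{2}+8\alpha\epsilon}\bigr)^{2}}{4\alpha^{2}},
\label{eq:condition}
\end{equation}
then the MVG mechanism is $(\epsilon,\delta)$-differentially private.
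\end{thm}

\begin{proof}
Fix neighbors $\bX_{1},\bX_{2}$ and a measurable set $\bS$, and let
$P_{i}=\Pr[f(\bX_{i})+\cZ\in\bS]$. Write
\[
s=s_{2}(f),\qquad
\phi=\bigl(\|\bSig^{-1}\|_{F}\|\bPsi^{-1}\|_{F}\bigr)^{1/2},\qquad
\mu=s\phi,\qquad t=\zeta(\delta).
\]
We may assume $s>0$, since otherwise $P_{1}=P_{2}$.

\emph{The line.} Let $\bU=(f(\bX_{2})-f(\bX_{1}))/\mu$ and
$\bM_{x}=f(\bX_{1})+(x-t)\bU$ for $x\in\R$. Then $\bM_{t}=f(\bX_{1})$ and
$\bM_{t+\mu}=f(\bX_{2})$. By Eq.~\eqref{eq:cs},
$Q(\bU)\le\phi^{2}\|\bU\|_{F}^{2}\le1$.

\emph{The convex function.} Define
\[
F(x)=e^{x^{2}/2}\Pr[\bM_{x}+\cZ\in\bS]
=c\int_{\bS}\exp\Bigl\{\frac{x^{2}-Q(\bY-\bM_{x})}{2}\Bigr\}\,d\bY.
\]
For each $\bY$, the exponent is a polynomial in $x$ of degree at most two, in
which $x^{2}$ has coefficient $(1-Q(\bU))/2\ge0$. Hence $F$ is convex, and
$F(t)\le\max\{F(0),F(t+\mu)\}$. Since $F(0)\le1$, dividing by $e^{t^{2}/2}$
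gives
\begin{equation}
P_{1}\le\max\bigl\{e^{-t^{2}/2},\;e^{t\mu+\mu^{2}/2}P_{2}\bigr\}.
\label{eq:key}
\end{equation}

\emph{The constants.} We have $t\ge1$ and $t\ge2\ln(1/\delta)$, so
$e^{-t^{2}/2}\le\delta$. The triangle inequality gives $s\le2\gamma$, so
$\alpha\ge2\gamma s\ge s^{2}$. Also $\beta\ge2ts$. Finally,
Eq.~\eqref{eq:condition} says that $\phi$ is at most the non-negative root of
$\alpha y^{2}+\beta y=2\epsilon$. Therefore
\[
\mu^{2}+2t\mu=s^{2}\phi^{2}+2ts\phi\le\alpha\phi^{2}+\beta\phi\le2\epsilon,
\]
and Eq.~\eqref{eq:key} yields
$P_{1}\le\max\{\delta,e^{\epsilon}P_{2}\}\le e^{\epsilon}P_{2}+\delta$.
\end{proof}

\begin{rem}
The matrix $\bM_{0}$ need not be the answer to the query on any dataset. All we
use about it is that $\Pr[\bM_{0}+\cZ\in\bS]\le1$. This trivial bound takes the
place of the concentration inequality in \cite{CDPM}.
\end{rem}

\subsection{Privacy Analysis for a Square Query}

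The next result is stated in \cite[Theorem 3]{CDPM} for queries whose values
are symmetric and positive semi-definite. Neither property is needed.

\begin{thm}\label{thm:square}
Let $f$ take values in $\R^{r\times r}$ with $s_{2}(f)>0$, and let
$\bPsi=\bSig$. Put $\omega=4H_{r}\gamma s_{2}(f)$ and
$\beta=2r^{1/2}\zeta(\delta)H_{r}s_{2}(f)$. If
\[
\|\bsig(\bSig^{-1})\|_{2}^{2}
\le\frac{\bigl(-\beta+\sqrt{\beta^{2}+8\omega\epsilon}\bigr)^{2}}{4\omega^{2}},
\]
then the MVG mechanism is $(\epsilon,\delta)$-differentially private.
\end{thm}

\begin{proof}
The hypothesis is Eq.~\eqref{eq:condition} with $\omega$ in place of $\alpha$.
The proof of Theorem \ref{thm:general} uses the definition of $\alpha$ only to
get $\alpha\ge s^{2}$, and we also have $\omega\ge4\gamma s\ge s^{2}$.
\end{proof}

\subsection{Comparative Analysis of the Proofs}\label{subsec:compare}

The fair comparison is not with the original proof, but with the shortest
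proofs that can be assembled from the works in Section \ref{sec:prior}. These
share two steps with ours: the bound $D\le\mu$ on the Mahalanobis distance
$D=Q(f(\bX_{2})-f(\bX_{1}))^{1/2}$, and the check of the constants. The proofs
differ in what lies between.

\emph{The privacy loss route} \cite{HRW,BW,IMGM}, reduced to what Theorem
\ref{thm:general} requires, has four steps.
\begin{enumerate}
\item Compute the log-likelihood ratio as an affine function of the noise.
\item Show that its law is $\mathcal{N}(D^{2}/2,D^{2})$. This uses a whitening
transformation and the normality of linear combinations of independent normal
variables.
\item Prove a tail bound for the normal law and apply it for $D\le\mu$.
\item Split $\bS$ according to whether the loss exceeds $\epsilon$, and bound
the two parts.
\end{enumerate}
Steps 2 and 3 may be replaced by a computation of the moment generating
function of the loss, followed by Markov's inequality.

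\emph{The R\'enyi route} \cite{Mir} has three steps.
\begin{enumerate}
\item Evaluate a Gaussian integral, to find that the divergence of order
$\lambda=1+t/\mu$ is $\lambda D^{2}/2$.
\item Apply H\"older's inequality to obtain
$P_{1}\le(e^{\lambda\mu^{2}/2}P_{2})^{1-1/\lambda}$.
\item Deduce Eq.~\eqref{eq:key} by separating the cases of small and large
$P_{2}$.
\end{enumerate}

\emph{The convexity route} replaces either list by one step, in which we read
off the sign of a coefficient and conclude that $F$ is largest at an endpoint.

The last two routes are related. By H\"older's inequality $F$ is even
log-convex, and log-convexity at the points $0$, $t$ and $t+\mu$ gives exactly
the inequality in step 2 of the R\'enyi route. That route thus proves a
stronger intermediate statement and then weakens it, while ours goes directly
to the weaker statement that the theorem needs. The longer routes give more in
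return, namely exact calibration and composition theorems.

\section{Discussion}

\subsection{A Dimension-Free Condition}

The derivation of Eq.~\eqref{eq:key} is valid for every $t\ge0$ and every
$\mu>0$ for which $Q(\bU)\le1$. In terms of spectral norms,
\[
Q(\bA)\le\|\bPsi^{-1}\bA^{T}\|_{F}\|\bSig^{-1}\bA\|_{F}
\le\|\bSig^{-1}\|_{\mathrm{op}}\|\bPsi^{-1}\|_{\mathrm{op}}\|\bA\|_{F}^{2},
\]
so these norms may replace the Frobenius norms in $\phi$. Taking
$t=\sqrt{2\ln(1/\delta)}$, we find that the mechanism is
$(\epsilon,\delta)$-differentially private as soon as
\[
s_{2}(f)\sqrt{\|\bSig^{-1}\|_{\mathrm{op}}\|\bPsi^{-1}\|_{\mathrm{op}}}
\le\sqrt{2\ln(1/\delta)+2\epsilon}-\sqrt{2\ln(1/\delta)}.
\]
This condition involves none of $m$, $n$ and $\gamma$. It is the standard
calibration that follows from \cite{BS,Mir}. Hence the brevity of our proof
does not depend on the slack in Eq.~\eqref{eq:condition}.

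\subsection{What the Proof Uses About the Noise}

Suppose that $\cZ$ has any density $e^{-V}$, where $V$ is real-valued and
$Q/2-V$ is convex. The exponent in the integral for $F$ becomes
\[
\frac{x^{2}}{2}-V(\bY-\bM_{x})
=\frac{x^{2}-Q(\bY-\bM_{x})}{2}+\Bigl(\frac{Q}{2}-V\Bigr)(\bY-\bM_{x}),
\]
which is again convex in $x$. So Theorems \ref{thm:general} and
\ref{thm:square} hold for such noise, with the same proofs. Related
inequalities for translates of a density, under a two-sided bound on the
Hessian of $V$, appear in the work of Altschuler and Chewi \cite{AC}.

For example, the second derivative of $\ln(1+z^{2}/b^{2})$ is at most
$2/b^{2}$. Noise with i.i.d.\ Cauchy entries of scale $b$ therefore qualifies,
with $\bSig=(b^{2}/2)\mathbf{I}_{m}$ and $\bPsi=\mathbf{I}_{n}$ in the
definition of $Q$. This noise does not even have a mean, which confirms that
the proof relies on no concentration property of the noise.

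\section{Conclusion}

We have derived both privacy theorems for the MVG mechanism from the convexity
of one function of a real variable. The two terms in the definition of
$(\epsilon,\delta)$-differential privacy come from its values at the two ends
of an interval. The matrix structure enters only through the Cauchy--Schwarz
inequality, and the noise distribution only through a one-sided bound on the
curvature of its log-density.

\end{document}
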